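# A MARGIN AND BALANCE PROOF THAT ACTIVATION TAILS SELECT SUBOPTIMAL PROFILES

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with Gaussian-smoothed ReLU activations can misclassify two of eight XOR-labelled points forever, although it is able to fit all eight. A recent theorem establishes this for gradient flow from an open set of initializations, and shows that the parameters, divided by $\sqrt{\log t}$, converge to one point of an explicit sphere. We give a shorter, elementary proof for every width, smoothing parameter and population covered by that theorem. The excess loss is exactly a sum of ten positive terms, each decaying at the rate of a quadratic form. Its normalized margin therefore serves as an autonomous Lyapunov function. Completing a square shows that the sphere is locally optimal, and an almost conserved balance matrix bounds the motion along it. The proof needs no reduced Hessian, constraint-rank computation, inverse function theorem, Mills-ratio expansion or Łojasiewicz inequality.

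## 1 Question and contribution

Normalized margins explain the late phase of training when a network fits its data. Can they also explain a trajectory that never fits its data? Theorem 1 of [1] describes such trajectories, and its proof rests on a time-dependent penalty energy and a nondegenerate Karush–Kuhn–Tucker (KKT) system. We prove the full theorem by a margin argument. Once the limiting loss is subtracted, four activation tails behave like four additional correctly classified examples.

The main saving concerns convergence to a single point of the profile sphere. In [1], angular motion is bounded through the energy dissipation, and this requires a quantitative error bound for the KKT system. We observe that the neurons with negative readout share one activation pattern, so they move like a two-layer linear network. Their balance matrix bounds the angular motion directly. The remaining steps then tolerate very coarse estimates.

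**Relation to previous work.** The theorem is due to [1], which contains the only earlier proof we know. We take from it the coordinates, the profiles, the margin and tail rates, their rotation symmetry, the gap between the two kinds of tails, and the separating network. The division into normal and angular motion is also theirs.

Monotonicity of a smoothed normalized margin, and its use to produce KKT limit points, are due to Lyu and Li [2]. Cai et al. [3] extend both to nearly homogeneous networks. Lemma 4 is their argument applied to the excess loss. Directional convergence [4; 3] and trapping near a local maximum-margin direction [5, Theorem 5.6] are known for networks that fit their data, through Kurdyka–Łojasiewicz inequalities in o-minimal structures. We replace that machinery with the matrix balance invariant of linear layers [6; 7], which Ji and Telgarsky [8] used to show that layers become nearly rank one. Anitescu [9] proved that quadratic growth and a constraint qualification make a local minimum an isolated stationary point. Lemma 2 is a version of that principle for quadratic forms with a symmetry. We use these works for their ideas only, and prove everything we need.

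## 2 Model and result

Let $m\ge4$, $k=m-2$ and $0<\tau\le1/5$. Each input $x\in\{-1,1\}^3$ has label $y_x=-x_1x_2$ and probability $p_x>0$. For $\Theta=(a_j,\omega_j)_{j\le m}\in\mathbb R^{4m}$, set

$$f_\Theta(x)=\frac1m\sum_{j=1}^m a_j\phi_\tau(\omega_j\cdot x),\qquad \phi_\tau(z)=z\Phi(z/\tau)+\tau\varphi(z/\tau),\tag{1}$$

$$L(\Theta)=\sum_x2p_x\log\bigl(1+e^{-y_xf_\Theta(x)}\bigr),\qquad \dot\Theta=-m\nabla L(\Theta).\tag{2}$$

Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. The ReLU model has $[z]_+$ in place of $\phi_\tau(z)$. Write $\mathrm{err}(\Theta)=\sum_xp_x\mathbf 1\{y_xf_\Theta(x)\le0\}$ and

$$\mathcal B=\{(1,1,1),(-1,-1,1)\},\qquad P_{\rm bad}=\sum_{x\in\mathcal B}p_x,\qquad L_{\rm bad}=2P_{\rm bad}\log2.$$

We describe a parameter vector by linear coordinates $A_i,R_i,Q_i,Z_i\in\mathbb R$ for $i=1,2$, and $B,X,Y,C\in\mathbb R^k$:

$$\begin{aligned}
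a_1&=A_1,&\omega_1&=(R_1+Q_1,\,-R_1+Q_1,\,-Z_1),\\
a_2&=A_2,&\omega_2&=(-R_2+Q_2,\,R_2+Q_2,\,-Z_2),\\
a_{j+2}&=-B_j,&\omega_{j+2}&=(X_j+Y_j,\,-X_j+Y_j,\,-C_j).
\end{aligned}$$

The vector called $v$ in [1] is the list of these coordinates of $\Theta$. Norms and gradients on parameter space always refer to the original Euclidean structure, so

$$J(\Theta):=\|\Theta\|^2=\sum_{i=1}^2(A_i^2+2R_i^2+2Q_i^2+Z_i^2)+\|B\|^2+2\|X\|^2+2\|Y\|^2+\|C\|^2.$$

Define positive constants by

$$S=\sqrt2\,\tau,\qquad A^4+SA^3-mSA-2m^2=0,\qquad R=\frac mA+\frac S2,\qquad T_*=\sqrt{m+2AS}.\tag{3}$$

The coefficients of the quartic change sign once, so $A$ is unique. For a unit vector $u\in\mathbb R^k$, the profile $w_*(u)$ is the parameter vector with

$$(A_i,R_i,Q_i,Z_i)=(A,R,0,S),\qquad B=C=T_*u,\qquad X=Y=0.\tag{4}$$

The profiles form a sphere $\mathcal M$, on which $J$ has a constant value $J_*$.

**Theorem 1** (Theorem 1 of [1]). *For every $m$, $\tau$ and $(p_x)$ as above, there is a nonempty open set $U\subset\mathbb R^{4m}$ with the following property. Each solution of (2) starting in $U$ exists for all $t\ge0$, misclassifies exactly $\mathcal B$ at every $t\ge0$, and satisfies, for any fixed $t_0>1$,*

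$$L(\Theta(t))\to L_{\rm bad}>0,\qquad \mathrm{err}(\Theta(t))=P_{\rm bad},\qquad \frac{\Theta(t)}{\sqrt{\log(t+t_0)}}\to w_*(u_\infty).\tag{5}$$

*Here $u_\infty$ is a unit vector with positive coordinates, and it is not the same for all starts in $U$. The sphere $\mathcal M$ is independent of $(p_x)$. In both the smooth and the ReLU model of width $m$, scaling the readouts of a separating network drives the loss to its infimum, zero.*

## 3 Why ten quadratic forms matter

Let $u_\circ=(1,\dots,1)/\sqrt k$ and $w_\circ=w_*(u_\circ)$. The preactivations $\omega_j\cdot x$ are as follows.

| Input | Neuron $1$ | Neuron $2$ | Neuron $j+2$ |
|---|---|---|---|
| $x_2=-x_1$, label $+1$ | $2x_1R_1-x_3Z_1$ | $-2x_1R_2-x_3Z_2$ | $2x_1X_j-x_3C_j$ |
| $x_2=x_1$, label $-1$ | $2x_1Q_1-x_3Z_1$ | $2x_1Q_2-x_3Z_2$ | $2x_1Y_j-x_3C_j$ |

Since $2R>S$, none of them vanishes at $w_\circ$. Near $w_\circ$, the ReLU margins of the six inputs outside $\mathcal B$ are therefore quadratic forms $h_1,\dots,h_6$:

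$$\begin{aligned}
mh_1&=A_1(2R_1+Z_1)-B\cdot C-2B\cdot X&&\text{at }(1,-1,-1),\\
mh_2&=A_2(2R_2+Z_2)-B\cdot C+2B\cdot X&&\text{at }(-1,1,-1),\\
mh_{3,4}&=B\cdot C\pm2B\cdot Y-\textstyle\sum_iA_i(Z_i\pm2Q_i)&&\text{at }(\pm1,\pm1,-1),\\
mh_5&=A_1(2R_1-Z_1)&&\text{at }(1,-1,1),\\
mh_6&=A_2(2R_2-Z_2)&&\text{at }(-1,1,1).
\end{aligned}\tag{6}$$

On $\mathcal B$ every preactivation is negative, and only activation tails contribute. The tail of neuron $j$ at input $x$ decays at rate $q_{j,x}=(\omega_j\cdot x)^2/S^2$. The four rates with $j\le2$ and $x\in\mathcal B$ complete our list:

$$h_{7,8}=(Z_1\mp2Q_1)^2/S^2,\qquad h_{9,10}=(Z_2\mp2Q_2)^2/S^2.\tag{7}$$

The other tails on $\mathcal B$ decay faster, because at $w_\circ$

$$q_{j,x}=\frac{T_*^2}{kS^2}>1=q_{1,x}\qquad(j\ge3,\ x\in\mathcal B).\tag{8}$$

Put $h=\min_\nu h_\nu$. On $\mathcal M$ we have $h_5=h_6=2$ and the other eight forms equal $1$, so $h=1$. Applying one orthogonal map of $\mathbb R^k$ to each of $B,X,Y,C$ is an isometry of parameter space that preserves $\mathcal M$ and every $h_\nu$.

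The last sentence of Theorem 1 follows from the construction in [1]. Give readout $a>0$ to the two hidden weights $\pm(1,-1,0)$, readout $-a$ to the two hidden weights $\pm(1,1,0)$, and readout zero to all other neurons. Every smooth margin is then $a[\phi_\tau(2)+\phi_\tau(-2)-2\phi_\tau(0)]/m$, which is positive by strict convexity. Every ReLU margin is $2a/m$. Both losses tend to zero as $a\to\infty$.

## 4 How the capture argument works

We normalize the parameters by their smallest rate rather than by a function of time. Where $h(\Theta)>0$ and $B\neq0$, put

$$r=\|\Theta\|,\qquad w=\frac{\Theta}{\sqrt{h(\Theta)}},\qquad u=\frac B{\|B\|}.$$

Then $h(w)=1$ exactly, and the phase $u$ is the same for $\Theta$ and $w$. The proof takes place in the open sets

$$U(\varepsilon,r_1)=\{\Theta:\ h(\Theta)>0,\ \|w-w_\circ\|<\varepsilon,\ r>r_1\}.\tag{9}$$

Each of them contains $\lambda w_\circ$ for all large $\lambda$.

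For a probability vector $\pi\in\mathbb R^{10}$, write $h_\pi=\sum_\nu\pi_\nu h_\nu$ and $\nabla h_\pi=\sum_\nu\pi_\nu\nabla h_\nu$. The weights are never differentiated. Define

$$\mathcal D(w,\pi)=J(w)\Bigl\|\nabla h_\pi(w)-\frac{2w}{J(w)}\Bigr\|^2+4\bigl(h_\pi(w)-1\bigr).\tag{10}$$

Both terms are nonnegative when $h(w)=1$. Their vanishing expresses the KKT conditions for minimizing $J$ subject to $h\ge1$.

The argument has three parts.

1. Near $w_\circ$, the excess $J(w)-J_*$ controls $\|w-w_*(u)\|^2$, and $\mathcal D$ can vanish only on $\mathcal M$ (Appendix A).
2. In a suitable clock, $J(w)$ decreases at rate $\mathcal D$, up to a total error $O(1/r)$ (Appendix B).
3. The balance matrix makes the total path length of $u$ small (Appendix C).

These facts trap $w$ near $w_\circ$. They then force $w$ to approach $\mathcal M$ and $u$ to converge.

## 5 Comparison and limitations

Table 1 compares the two proofs step by step.

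| Step | Appendices A–C of [1] | This paper |
|---|---|---|
| Local minimality | Explicit multipliers, an $8\times8$ Jacobian minor, a reduced Hessian | Completing a square |
| Excluding other limits | Inverse function theorem, tracking of moving multipliers | Evaluating two quadratic forms |
| Loss estimate | Two-sided Mills bounds, a remainder with derivative bounds | An exact positive sum, log-convexity |
| Dissipation | Time-dependent energy, case analysis of its drift, a separate lower bound | Differentiating one autonomous function |
| Angular control | Symmetry estimate, normal error bound, two square-integral bounds | The balance matrix |
| Approach to the sphere | Counting annulus crossings | One convergent subsequence |

Table 1: Ingredients of the two proofs of Theorem 1.

**What the proof does and does not cover.** We prove all of Theorem 1. Our basin is a truncated cone, a shape that [1] obtains separately in its Corollary 4. We do not reprove the further results of [1] on perturbed inputs, discrete training or an output bias. In particular, their perturbation result uses the KKT nondegeneracy that we avoid. Like [1], we give no numerical size for the basin.

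## Reproducibility statement

Sections 2–4 and Appendices A–C contain the whole proof. Every calculation can be followed by hand, and no step relies on software.

## AI disclosure

The proof and the text were produced by Claude, an AI system. They have not been formally verified.

## A Constrained geometry by completing a square

In the appendices, $c$ and $K$ are positive constants that may change from line to line. They may depend on $m$, $\tau$ and $(p_x)$, but not on the point or trajectory considered. The same holds for the constants in $O(\cdot)$ and $\asymp$.

We first record some bounds on the constants (3). The quartic equals $A^4-2m^2+SA(A^2-m)$, which is negative on $(0,\sqrt m]$. Hence $A>\sqrt m\ge2$ and $S/A<0.15$. The quartic equation is equivalent to $2R^2=A^2+S(A+R)$. With $\kappa=R/A$, this reads

$$\theta:=2\kappa^2-1=(1+\kappa)S/A.\tag{11}$$

Thus $\theta>0$ and $\kappa>0.7$. Also $\kappa=m/A^2+S/(2A)<1.1$ and $T_*^2<1.3A^2$. Consequently

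$$0<\theta<\tfrac13,\qquad 2\kappa A-S/2>1.3A>\max\{1,A,T_*\}.\tag{12}$$

**Lemma 1** (Quadratic growth). *Every $w$ close enough to $w_\circ$ with $h(w)\ge1$ satisfies*

$$J(w)-J_*\ge c\,\|w-w_*(u(w))\|^2.$$

*Proof.* All coordinates in this proof are those of $w$. Near $w_\circ$ we have $A_i>0$ and $Z_i>2|Q_i|$, so (7) gives $Z_i\ge S$. Put $\alpha_i=A_i-A$, $d_i=R_i-\kappa A_i$, and

$$\begin{aligned}
\sigma_0&=B\cdot C-m-S(A_1+A_2),\\
\sigma_1&=A_1R_1-m-SA_2/2-B\cdot X,\\
\sigma_2&=A_2R_2-m-SA_1/2+B\cdot X.
\end{aligned}$$

These quantities all vanish at $w_\circ$. With $\bar h=(h_3+h_4)/2$, equation (6) and $Z_i\ge S$ give

$$\sigma_0\ge m(\bar h-1)\ge0,\qquad 2\sigma_i\ge m(h_i+\bar h-2)\ge0\quad(i=1,2).$$

In $J$, substitute

$$A_i^2+2R_i^2=2d_i^2+4\kappa A_iR_i-\theta A_i^2,\qquad \|B\|^2+\|C\|^2=\|B-C\|^2+2B\cdot C,$$

and then express $A_iR_i$ and $B\cdot C$ through the $\sigma$'s. The terms $\pm B\cdot X$ cancel. By (11), the remaining terms in $A_i$ are $-\theta A_i^2+2S(1+\kappa)A_i=\theta A^2-\theta\alpha_i^2$. Evaluating at $w_\circ$ identifies the constant term, and we obtain the exact identity

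$$J-J_*=\sum_{i=1}^2\bigl(2d_i^2+4\kappa\sigma_i-\theta\alpha_i^2\bigr)+2\|X\|^2+N,\tag{13}$$

where

$$N=2\sigma_0+\|B-C\|^2+2\|Y\|^2+\sum_{i=1}^2\bigl[2Q_i^2+(Z_i^2-S^2)\bigr]$$

is a sum of nonnegative terms.

It remains to absorb the terms $-\theta\alpha_i^2$. Since $\kappa A^2=m+SA/2$, the definition of $\sigma_i$ can be rewritten as

$$\kappa(A_i+A)\alpha_i-\tfrac S2\alpha_{3-i}=\sigma_i-A_id_i\pm B\cdot X\qquad(i=1,2).$$

For an index $i$ with $|\alpha_i|\ge|\alpha_{3-i}|$, this gives

$$\bigl[\kappa(A_i+A)-S/2\bigr]\,|\alpha_i|\le\sigma_i+A_i|d_i|+\|B\|\,\|X\|.$$

By (12), the bracket exceeds each of $1$, $A_i$ and $\|B\|$ near $w_\circ$. Hence $|\alpha_i|\le\sigma_i+|d_i|+\|X\|$, and Cauchy–Schwarz yields

$$\alpha_1^2+\alpha_2^2\le6\Sigma,\qquad\Sigma:=\sigma_1^2+\sigma_2^2+d_1^2+d_2^2+\|X\|^2.$$

Near $w_\circ$ we also have $\sigma_i\le1$, so $4\kappa\sigma_i\ge2\sigma_i^2$. Therefore (13) gives

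$$J-J_*\ge(2-6\theta)\Sigma+N,\qquad 2-6\theta>0.$$

Let $e=\sqrt{J-J_*}$, which is bounded near $w_\circ$. Each of $\alpha_i$, $d_i$, $Q_i$, $Z_i-S$, $X$, $Y$, $B-C$ and $\sigma_0$ is now $O(e)$. So are

$$R_i-R=d_i+\kappa\alpha_i\qquad\text{and}\qquad\|B\|^2-T_*^2=B\cdot(B-C)+\sigma_0+S(\alpha_1+\alpha_2).$$

Since $\|B-T_*u\|=\bigl|\|B\|-T_*\bigr|$, every coordinate of $w-w_*(u)$ is $O(e)$. $\square$

**Lemma 2** (No other stationary points). *Let $w$ be close enough to $w_\circ$, with $h(w)=1$. If $\mathcal D(w,\pi)=0$ for some probability vector $\pi$, then $w\in\mathcal M$.*

*Proof.* Otherwise there are $w_n\to w_\circ$ outside $\mathcal M$ with $h(w_n)=1$ and $\mathcal D(w_n,\pi^n)=0$. The orthogonal symmetry of Section 3 preserves $h$, $\mathcal D$, $\mathcal M$ and the distance $\|w_n-w_*(u(w_n))\|$, which tends to zero. We may therefore assume $u(w_n)=u_\circ$. Put $z_n=w_n-w_\circ\ne0$.

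Pass to a subsequence along which the $\pi^n$ have a common support $I$ and converge to some $\pi$. The second term of (10) vanishes, so $h_\nu(w_n)=1$ for $\nu\in I$. In the limit, $h_\nu(w_\circ)=1$ for $\nu\in I$. Hence $h_\pi(w_n)=h_{\pi^n}(w_\circ)=1$.

Consider the quadratic forms

$$\Lambda_n=J-J(w_n)\,h_{\pi^n}\ \longrightarrow\ \Lambda=J-J_*\,h_\pi.$$

The first term of (10) vanishes, so $\nabla\Lambda_n(w_n)=0$. In the limit, $\nabla\Lambda(w_\circ)=0$. A quadratic form is invariant under translation by any vector at which its gradient vanishes. Thus

$$\Lambda(z_n)=\Lambda(w_n)=J(w_n)-J_*,\qquad\Lambda_n(z_n)=\Lambda_n(-w_\circ)=J_*-J(w_n).$$

Subtracting gives $2(J(w_n)-J_*)=(\Lambda-\Lambda_n)(z_n)=o(\|z_n\|^2)$, which contradicts Lemma 1. $\square$

## B Exact loss decomposition and dissipation

Fix $\varepsilon>0$ so small that three conditions hold on the closed ball of radius $\varepsilon$ about $w_\circ$:

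- Lemmas 1 and 2 apply.
- Every readout and preactivation has the same strict sign as at $w_\circ$.
- The inequality $q_{j,x}>q_{1,x}$ of (8) holds for $j\ge3$ and $x\in\mathcal B$.

Let $\mathcal K=U(\varepsilon,r_1)$, where $r_1$ is large enough for the estimates in this appendix. By homogeneity, on $\mathcal K$ all readouts and preactivations have modulus $\asymp r$, and

$$h(\Theta)\asymp r^2,\qquad q_{j,x}-q_{1,x}\ge cr^2\quad(j\ge3,\ x\in\mathcal B).\tag{14}$$

**Lemma 3** (Excess loss). *On $\mathcal K$, the margins are strictly negative on $\mathcal B$ and strictly positive elsewhere, and $L>L_{\rm bad}$. There is a probability vector $\pi=\pi(\Theta)$, continuous in $\Theta$, such that $F=-\log(L-L_{\rm bad})$ satisfies*

$$F=h+O(r),\qquad\nabla F=\nabla h_\pi+O(1).\tag{15}$$

*Proof.* All statements refer to $\mathcal K$ with $r$ large. Say that a smooth function $E$ *has rate* $g$, where $g$ is a quadratic form, if

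$$E>0,\qquad\log E=-g+O(r),\qquad\nabla\log E=-\nabla g+O(1).$$

Call a function *negligible* if it and its gradient are $O(e^{-cr^2})$. Three rules follow from these definitions.

(a) Rates add under products and subtract under quotients.

(b) A function with a rate $g\ge cr^2$ is negligible.

(c) If $\eta$ is negligible and $\chi$ is smooth near $0$ with $\chi(0)>0$, then $\chi(\eta)$ has rate $0$.

We show that $L-L_{\rm bad}=\sum_{\nu=1}^{10}E_\nu$, where $E_\nu$ has rate $h_\nu$.

*Tails.* For a standard normal $G$ we have $\phi_\tau(z)=\mathbb E[z+\tau G]_+$. Hence $\phi_\tau(z)=[z]_++\phi_\tau(-|z|)$, and

$$\phi_\tau(-z)=e^{-z^2/S^2}\psi(z),\qquad\psi(z)=\frac1\tau\int_0^\infty\zeta\,\varphi(\zeta/\tau)\,e^{-z\zeta/\tau^2}\,d\zeta.$$

Here $\psi'<0$, and Cauchy–Schwarz gives $(\psi')^2\le\psi\psi''$. So $(\log\psi)'$ is negative and nondecreasing, and is therefore bounded on $[0,\infty)$. Since $|a_j|\asymp r$, it follows that

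$$H_{j,x}=\frac{|a_j|}m\,\phi_\tau(-|\omega_j\cdot x|)$$

has rate $q_{j,x}$. It is negligible by (b). Moreover,

$$f_\Theta(x)=f^{\rm ReLU}_\Theta(x)+H_{1,x}+H_{2,x}-\sum_{j\ge3}H_{j,x}.\tag{16}$$

*Inputs outside $\mathcal B$.* Let $h_\nu$ be the ReLU margin of $x$. By (16), $y_xf_\Theta(x)-h_\nu$ is negligible. Thus $\eta=e^{-y_xf_\Theta(x)}$ has rate $h_\nu$, and it is negligible by (14) and (b). In particular the margin is positive. The loss term of $x$ is $\eta\,\chi(\eta)$ with $\chi(z)=2p_x\log(1+z)/z$ and $\chi(0)=2p_x$. By (a) and (c), it has rate $h_\nu$. This gives $E_1,\dots,E_6$.

*Inputs in $\mathcal B$.* The ReLU output is zero, so (16) becomes

$$f_\Theta(x)=\widetilde H_{1,x}+H_{2,x},\qquad\widetilde H_{1,x}=H_{1,x}\Bigl(1-\sum_{j\ge3}H_{j,x}/H_{1,x}\Bigr).$$

The quotients are negligible by (14), (a) and (b). So $\widetilde H_{1,x}$ has rate $q_{1,x}$ by (a) and (c). Hence $f=f_\Theta(x)$ is positive and negligible. The label is $-1$, so the margin is negative. The contribution of $x$ to $L-L_{\rm bad}$ is

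$$2p_x\log\frac{1+e^f}2=\widetilde H_{1,x}\,\chi(f)+H_{2,x}\,\chi(f),\qquad\chi(z)=\frac{2p_x}z\log\frac{1+e^z}2,\quad\chi(0)=p_x.$$

The two summands have rates $q_{1,x}$ and $q_{2,x}$. This gives $E_7,\dots,E_{10}$.

Finally, $\max_\nu E_\nu\le e^{-F}\le10\max_\nu E_\nu$ gives the first estimate in (15). With $\pi_\nu=E_\nu/\sum_\mu E_\mu$ we have $\nabla F=-\sum_\nu\pi_\nu\nabla\log E_\nu$, which gives the second. $\square$

On $\mathcal K$, equation (2) reads $\dot\Theta=me^{-F}\nabla F$. We study its time change

$$\Theta'=\nabla F(\Theta),\tag{17}$$

where a prime denotes $d/ds$. We return to physical time at the end of the proof.

**Lemma 4** (Dissipation). *Along any solution of (17) in $\mathcal K$,*

$$cr\le r'\le\|\nabla F\|\le Kr,\tag{18}$$

*and for $s_1\le s_2$,*

$$J(w(s_2))+\int_{s_1}^{s_2}\mathcal D(w,\pi)\,ds\le J(w(s_1))+\frac K{r(s_1)}.\tag{19}$$

*Proof.* Euler's identity and (15) give $rr'=\Theta\cdot\nabla F=2h_\pi(\Theta)+O(r)\ge cr^2$. They also give $\|\nabla F\|\le Kr$, so (18) holds. In particular,

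$$\int_{s_1}^{s_2}r^{-\beta}\,ds\le K\,r(s_1)^{-\beta}\qquad(\beta=\tfrac12,1).\tag{20}$$

Let $V=r^2/F$, the reciprocal of the smoothed normalized margin. By (14) and (15), $V=J(w)+O(1/r)$ and

$$V'=\frac{2\,\Theta\cdot\nabla F}F-V\,\frac{\|\nabla F\|^2}F=4h_\pi(w)-J(w)\|\nabla h_\pi(w)\|^2+O(1/r).$$

Expanding the square in (10) and using $w\cdot\nabla h_\pi(w)=2h_\pi(w)$ shows that the right side is $-\mathcal D(w,\pi)+O(1/r)$. Integrate and apply (20). $\square$

## C Balance, angular control, and convergence

Let $W$ be the $k\times3$ matrix with rows $\omega_3,\dots,\omega_m$, and define the balance matrix

$$\Delta(\Theta)=WW^\top-BB^\top.$$

It is homogeneous of degree two. It vanishes on $\mathcal M$, where $B=T_*u$ and $W=T_*u\,(0,0,-1)$. Matrix norms below are operator norms.

**Lemma 5** (Angular length). *Along any solution of (17) in $\mathcal K$,*

$$\int_0^{s}\|u'\|\le K\bigl(\|\Delta(w(0))\|^{1/2}+r(0)^{-1/2}\bigr).\tag{21}$$

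*Proof.* Each $h_\nu$ is a function of the first two neurons plus $B^\top W\xi_\nu$, for a fixed $\xi_\nu\in\mathbb R^3$. Indeed, $\xi_\nu=-y_xx/m$ for the four inputs with $x_3=-1$, and $\xi_\nu=0$ for $\nu\ge5$. The entries of $B$ and $W$ are Euclidean coordinates of $\Theta$, up to sign. With the bounded vector $\xi=\sum_\nu\pi_\nu\xi_\nu$, equation (15) therefore gives

$$B'=W\xi+O(1),\qquad W'=B\xi^\top+O(1).$$

The terms containing $\xi$ cancel in the derivative of $\Delta=\Delta(\Theta(s))$. Hence $\|\Delta'\|\le Kr\le Kr'$ by (18), and

$$\|\Delta\|\le\|\Delta(\Theta(0))\|+Kr\le Kr(0)^2\|\Delta(w(0))\|+Kr.$$

Let $P=I_k-uu^\top$. Since $PB=0$, we have $(PW)(PW)^\top=P\Delta P$, and so $\|PW\|\le\|\Delta\|^{1/2}$. Using $\|B\|\asymp r$, we obtain

$$\|u'\|=\frac{\|PB'\|}{\|B\|}\le K\,\frac{\|\Delta\|^{1/2}+1}r\le K\Bigl(\frac{r(0)}r\,\|\Delta(w(0))\|^{1/2}+r^{-1/2}\Bigr).$$

Integrate and apply (20). $\square$

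*Proof of Theorem 1.* Take $U=U(\delta,1/\delta)$, with $\delta\in(0,1)$ small enough that $U\subset\mathcal K$. This set is open and nonempty. Consider the maximal solution of (17) in $\mathcal K$ from a point of $U$.

*Capture.* Lemma 1, (19) and (21) give, throughout its lifetime,

$$\begin{aligned}
\|w-w_\circ\|&\le\|w-w_*(u)\|+\sqrt2\,T_*\|u-u_\circ\|\\
&\le K\Bigl[\bigl(J(w(0))-J_*\bigr)^{1/2}+\|u(0)-u_\circ\|+\|\Delta(w(0))\|^{1/2}+r(0)^{-1/2}\Bigr]\le K\sqrt\delta.
\end{aligned}$$

The last step holds because $J$, $u$ and $\Delta$ are Lipschitz near $w_\circ$, where their values are $J_*$, $u_\circ$ and $0$. The constant $K$ does not depend on $\delta$, so we may fix $\delta$ with $K\sqrt\delta\le\varepsilon/2$. By (18),

$$r(0)e^{cs}\le r(s)\le r(0)e^{Ks}.$$

On bounded intervals the solution thus stays in a compact subset of $\mathcal K$. It therefore exists in $\mathcal K$ for all $s\ge0$, and $r\to\infty$.

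*Convergence.* By (21), $u$ converges to a unit vector $u_\infty$. By (19), $\int_0^\infty\mathcal D\,ds<\infty$. Choose $s_n\to\infty$ along which $\mathcal D\to0$ and $(w,\pi)$ converges. Lemma 2 places the limit of $w(s_n)$ on $\mathcal M$, so $J(w(s_n))\to J_*$. Applying (19) from time $s_n$ and letting $n\to\infty$ gives $\limsup_{s\to\infty}J(w(s))\le J_*$. Lemma 1 now yields

$$w(s)\to w_*(u_\infty).\tag{22}$$

This limit lies within $\varepsilon/2$ of $w_\circ$, where every $B_j$ is positive. Hence $u_\infty$ has positive coordinates.

*Physical time.* By (14) and (15), $F\asymp r^2\to\infty$. So $t(s)=m^{-1}\int_0^se^F$ maps $[0,\infty)$ increasingly onto itself. In this clock the curve solves (2), and it is the only solution with its initial value because $L$ is smooth. Thus the flow is global and remains in $\mathcal K$. By Lemma 3, it misclassifies exactly $\mathcal B$ at every $t\ge0$, and $L-L_{\rm bad}=e^{-F}\to0$.

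By (18),

$$\frac d{dt}e^F=m\|\nabla F\|^2\asymp F,\qquad\text{and hence}\qquad\frac d{dt}\frac{e^F}F\le K.$$

Since $F\to\infty$, we get $t\le e^F\le KtF$ for large $t$. Taking logarithms gives $F/\log t\to1$. By (15), $h(\Theta(t))/\log(t+t_0)\to1$ for every fixed $t_0>1$. Together with (22), this proves (5).

*Dependence on the start.* Let $\bar u$ be a unit vector close to $u_\circ$. For large $\lambda$, the point $\lambda w_*(\bar u)$ lies in $U$ and has $\Delta(w(0))=0$. By (21), its limiting phase satisfies $\|u_\infty-\bar u\|\le K\lambda^{-1/2}$. Since $k\ge2$, there are distinct choices of $\bar u$, and for large $\lambda$ they give distinct limits.

The formulas (3)–(4) do not involve $(p_x)$, and the statement about the loss infimum was proved in Section 3. $\square$
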